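\documentclass[12pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times}
\usepackage{bm}

\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\EG}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\hbt}{\widehat{\bm{\theta}}}
\newcommand{\tbt}{\widetilde{\bm{\theta}}}
\newcommand{\hf}{\widehat{\bm{f}}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bmu}{\bm{\mu}}
\DeclareMathOperator{\dv}{div}

\newtheorem{lemma}{Lemma}
\newtheorem{Teo}{Theorem}
\newtheorem{col}{Corollary}
\newtheorem{ex}{Example}

\title{Gradient statistic: a short proof of the null expansion\\ from an exact score identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

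\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the expansion to order $n^{-1}$ of the null distribution
function of the gradient statistic, which Vargas, Ferrari and Lemonte obtained by a
Bayesian argument. The numbers of tested and nuisance parameters are arbitrary.
We write the statistic as the inner product of a vector field with the score at the
true parameter. Differentiating an expectation then gives an exact identity, and two
applications of it give all the coefficients. No prior, posterior expansion or
Laplace approximation is needed. We also justify the remainder term, and show that
four terms in the 2012 statement of the theorem must be amended.\\

\noindent {\it Key-words:} Asymptotic expansion; Bartlett identities;
Gradient statistic; Nuisance parameters; Stein identity.
\end{abstract}

\section{Introduction}

The gradient test of \cite{Terrell2002} is a large-sample competitor of the likelihood
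ratio, Wald and score tests. It has the same limiting null distribution as they do, and
it is computed from the score and the maximum likelihood estimates alone.

Consider independent observations $x_1,\ldots,x_n$ with density $f(\cdot;\bt)$, where
$\bt=(\bt_1^\top,\bt_2^\top)^\top$ has $p$ components and $\bt_1$ has $q$. Write
$\ell(\bt)=n^{-1}\sum_i\log f(x_i;\bt)$, $D_j=\partial/\partial\theta_j$, $U_j=D_j\ell$
and $\bU=(U_1,\ldots,U_p)^\top$. Vectors and matrices are split into blocks in the same
way as $\bt$. Let $\hbt$ maximise $\ell$, and let $\tbt$ maximise it under
$\mathcal{H}_0:\bt_1=\bt_{10}$. The gradient statistic is
\[
S=n\bU(\tbt)^\top(\hbt-\tbt),
\]
and its limiting distribution under $\mathcal{H}_0$ is $\chi^2_q$.

\cite{LemonteFerrari2012} studied the local power of the test. \cite{Vargas2012} then
expanded the null distribution function of $S$ to order $n^{-1}$ and deduced a
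Bartlett-type correction. Their formula has since been specialised to several classes
of regression models \citep{Vargas2014,MedeirosFerrari2017,Araujo2020}.

Two methods are in use for such expansions. The first substitutes a stochastic expansion
of the statistic into a multivariate Edgeworth calculation
\citep{Hayakawa1977,Harris1985,Kakizawa2012}. The second is the shrinkage argument
\citep{GhoshMukerjee1991,MukerjeeReid2000}, which is the one followed by
\cite{Vargas2012}. They take from \cite{ChangMukerjee2010} an expansion to order
$n^{-1}$ of a marginal posterior density, and compute from it the posterior
characteristic function of $S$. This is averaged over the data and over an auxiliary
prior, the prior is shrunk to a point, and the result is inverted formally.

Our proof rests on the elementary rule
\begin{equation}\label{score}
D_jE_{\bt}(T)=E_{\bt}(nU_jT+D_jT),
\end{equation}
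which suits the gradient statistic particularly well. For a simple hypothesis,
$S=-n\bU(\bt)^\top\bV$ with $\bV=\bt-\hbt$. Taking $T=V^j\e^{\xi S}$ in \eqref{score} and
summing over $j$ therefore gives a first-order differential equation in $\xi$ for the
generating function of the moments of $S$. The main observation is that such a field
$\bV$ exists in the presence of nuisance parameters too. What remains is Taylor's
formula along one curve and a few normal moments. The general validity theorem of
\cite{BhattacharyaGhosh1978} tells us that some expansion exists, but we never compute
an Edgeworth polynomial.

Several ingredients have antecedents. Our identity is a perturbed form of the Stein
identity for the chi-square law; see \cite{Gaunt2017} and
\cite{AnastasiouReinert2020} for Stein's method applied to test statistics, and
\cite{FangLiu2022} for expansions obtained by repeated use of a Stein equation. The
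divergences in our formulae also appear in Appendix~1 of \cite{Vargas2012}, where they
come from integrating against the prior. \cite{ChandraGhosh1979} established the
validity of chi-square expansions for the three classical statistics. The device of
passing to a multinomial model with the same moments was used by
\cite{Chamberlain1987} for efficiency bounds.

Section~\ref{main} states the theorem. Section~\ref{one} treats a scalar parameter, and
Section~\ref{orth} compares the formulae with exact results in models with nuisance
parameters. Section~\ref{disc} contains some closing remarks. The proof occupies two
appendices.

\section{The main result}\label{main}

Let $\bt_0$ be the true parameter, an interior point satisfying $\mathcal{H}_0$. Put
$U_{jr}=D_jD_r\ell$, and so on. The $\kappa$'s denote joint cumulants of these
derivatives for one observation: $\kappa_{jrs}=E(U_{jrs})$,
$\kappa_{jr,s}={\rm cov}(U_{jr},U_s)$, etc. Let $\bK=-((\kappa_{jr}))$,
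$\bK^{-1}=((\kappa^{j,r}))$ and
\[
\bA=((a^{jr}))=\begin{bmatrix}\bm{0}&\bm{0}\\ \bm{0}&\bK_{22}^{-1}\end{bmatrix},
\qquad \bM=((m^{jr}))=\bK^{-1}-\bA .
\]
Repeated indices among $j,r,s,k,l,u$ are summed from $1$ to $p$, and $\dv\bV=D_jV^j$.
The vectors $\bal$ and $\bmu$ have entries
\[
\alpha_j=\kappa_{jrs}a^{rs},\qquad \mu_j=\kappa_{jrs}m^{rs}.
\]
Derivatives of cumulants, written $\kappa_{jr}^{(s)}=D_s\kappa_{jr}$ and so on, stand
for the values given by the Bartlett relations
\begin{equation}\label{bartlett}
\begin{gathered}
\kappa_{jr}^{(s)}=\kappa_{jrs}+\kappa_{jr,s},\qquad
\kappa_{jrs}^{(u)}=\kappa_{jrsu}+\kappa_{jrs,u},\\
\kappa_{rs}^{(ju)}=\kappa_{jrsu}+\kappa_{j,rsu}+\kappa_{jrs,u}+\kappa_{ju,rs}+\kappa_{j,u,rs},
\end{gathered}
\end{equation}
which are instances of \eqref{score} with $n=1$.

\cite{Vargas2012} refer to \cite{Hayakawa1977} for regularity conditions. We spell ours
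out; they are of the usual kind under which such expansions are validated
\citep{BhattacharyaGhosh1978,ChandraGhosh1979}. Let $\bZ=\bZ(x)$ collect the partial
derivatives of $\log f(x;\bt)$ of orders one to four at $\bt_0$.
\begin{itemize}
\item[(C1)] In a fixed neighbourhood of $\bt_0$, $\log f(x;\cdot)$ has four continuous
derivatives, and those of order four differ from their values at $\bt_0$ by at most
$B(x)|\bt-\bt_0|^\gamma$, where $0<\gamma\le1$. Moreover, $E(|\bZ|^4+B^2)<\infty$.
\item[(C2)] At $\bt_0$, $\bK$ is positive definite and the Bartlett identities hold:
$E(Df/f)=0$ for every partial derivative $D$ of order one to four.
\item[(C3)] Within the affine hull of its support, $\bZ$ satisfies Cram\'er's condition
$\limsup_{|\bm{t}|\to\infty}|E\exp({\rm i}\bm{t}^\top\bZ)|<1$.
\item[(C4)] $\Pr(|\hbt-\bt_0|+|\tbt-\bt_0|>\epsilon)=o(n^{-1})$ for every $\epsilon>0$.
\end{itemize}
Appendix~2 shows that (C4) is automatic when the estimators are the unique solutions of
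their likelihood equations. Some condition like (C3) is unavoidable: when testing that a
coin is fair, $\Pr(S=0)$ is of order $n^{-1/2}$ for even $n$.

\begin{Teo}\label{thm}
Assume {\rm (C1)--(C4)}, and let $G_z$ be the $\chi^2_z$ distribution function. Then,
uniformly in $x$,
\begin{equation}\label{cdf}
\Pr(S\le x)=G_q(x)+\frac{1}{24n}\sum_{i=0}^3R_iG_{q+2i}(x)+o(n^{-1}),
\end{equation}
where $R_1=3A_3-2A_2+A_1$, $R_2=A_2-3A_3$, $R_3=A_3$, $R_0=-(R_1+R_2+R_3)$ and
\begin{align*}
A_1&=12D_jD_rm^{jr}-6\dv(\bM\bmu+2\bA\bmu+2\bM\bal)+3\bal^\top(\bM\bal+\bM\bmu+2\bA\bmu)\\
&\quad+6\kappa_{jrsu}m^{jr}a^{su}+6\kappa_{jrs}\kappa_{klu}m^{jk}a^{rl}a^{su},\\
A_2&=6\dv(\bM\bmu)-3\bmu^\top(\bM\bal+\bA\bmu)-3\kappa_{jrsu}m^{jr}m^{su}
-6\kappa_{jrs}\kappa_{klu}m^{jk}m^{rl}a^{su}-3A_3,\\
A_3&=\tfrac1{12}\kappa_{jrs}\kappa_{klu}\bigl(9m^{jr}m^{sk}m^{lu}+6m^{jk}m^{rl}m^{su}\bigr).
\end{align*}
\end{Teo}
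\begin{proof}
See Appendix~1.
\end{proof}

Carrying out the differentiations puts the coefficients in the form used by
\cite{Vargas2012}.

\begin{col}\label{explicit}
In Theorem~\ref{thm},
\begin{align*}
A_1&=3\kappa_{jrs}\kappa_{klu}\bigl\{m^{jk}(a^{rs}a^{lu}+2a^{rl}a^{su})
+m^{jr}(m^{sk}+2a^{sk})a^{lu}\bigr\}\\
&\quad-6\kappa_{jrs,u}m^{jr}a^{su}-6\kappa_{jrs}^{(u)}\bigl(m^{jr}\kappa^{s,u}+2m^{ju}a^{rs}\bigr)\\
&\quad-6\kappa_{jrs}\kappa_{kl}^{(u)}\bigl\{(\kappa^{s,u}+a^{su})(\kappa^{j,k}\kappa^{l,r}-a^{jk}a^{lr})
+m^{jr}(\kappa^{s,k}\kappa^{l,u}+a^{sk}a^{lu})\\
&\hspace{7em}+2a^{rs}(\kappa^{j,k}\kappa^{l,u}-a^{jk}a^{lu})+2a^{rk}a^{ls}m^{ju}\bigr\}\\
&\quad+12\kappa_{jr}^{(s)}\kappa_{kl}^{(u)}\bigl(\kappa^{s,j}\kappa^{r,k}\kappa^{l,u}-a^{sj}a^{rk}a^{lu}
+\kappa^{s,k}\kappa^{l,j}\kappa^{r,u}-a^{sk}a^{lj}a^{ru}\bigr)\\
&\quad+12\kappa_{rs}^{(ju)}\bigl(\kappa^{j,s}\kappa^{u,r}-a^{js}a^{ur}\bigr),\\[1ex]
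A_2&=-3\kappa_{jrs}\kappa_{klu}\bigl\{m^{jr}m^{sk}a^{lu}+(m^{jr}m^{kl}+2m^{jk}m^{rl})a^{su}\bigr\}-3A_3\\
&\quad+6\kappa_{jrs}\kappa_{kl}^{(u)}\bigl\{m^{su}(\kappa^{j,k}\kappa^{l,r}-a^{jk}a^{lr})
+m^{jr}(\kappa^{s,k}\kappa^{l,u}-a^{sk}a^{lu})\bigr\}\\
&\quad+3(\kappa_{jrsu}+2\kappa_{jrs,u})m^{jr}m^{su}.
\end{align*}
\end{col}
\begin{proof}
Use the product rule with $D_u\kappa^{j,r}=\kappa^{j,k}\kappa_{kl}^{(u)}\kappa^{l,r}$ and
$D_ua^{jr}=a^{jk}\kappa_{kl}^{(u)}a^{lr}$. The divergence term of $A_1$ is
$-6D_u[\kappa_{jrs}\{m^{jr}(\kappa^{s,u}+a^{su})+2m^{ju}a^{rs}\}]$. Differentiating
$\kappa_{jrs}$ and adding $6\kappa_{jrsu}m^{jr}a^{su}$ gives the second line.
Differentiating the matrices gives the third and fourth. The last two lines are
$12D_jD_rm^{jr}$. Likewise, the last two lines of $A_2$ are
$6D_u(\kappa_{jrs}m^{jr}m^{su})-3\kappa_{jrsu}m^{jr}m^{su}$.
\end{proof}

In view of \eqref{bartlett}, this is Theorem~1 of \cite{Vargas2012} with four
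amendments. (All our comparisons are with the arXiv text of June 2012.)
\begin{itemize}
\item[(i)] In $A_1$, $m^{jk}(a^{rs}a^{lu}+2a^{rl}a^{su})$ replaces $3m^{jk}a^{rs}a^{lu}$.
\item[(ii)] In $A_1$, $m^{sk}+2a^{sk}$ replaces $\kappa^{s,k}+2a^{sk}$.
\item[(iii)] In $A_1$, the term $6\kappa_{jrs,u}m^{jr}a^{su}$ has a minus sign.
\item[(iv)] In $A_2$, $(m^{jr}m^{kl}+2m^{jk}m^{rl})a^{su}$ replaces $3m^{jr}m^{kl}a^{su}$.
\end{itemize}
None of them affects a simple hypothesis. Items (ii) and (iii) bring the statement into
line with the appendix of that paper, while (i) matters only if $p-q\ge2$ and (iv) only
if $q\ge2$. Section~\ref{orth} shows that the unamended statement is false. We claim no
priority for the amendments, since the formulae of \cite{Vargas2014} for generalised
linear models already have the amended form.

\section{The one-parameter case}\label{one}

For a scalar parameter $\phi$ with information $K$, Theorem~\ref{thm} gives
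\[
A_1=12\Bigl(\frac1K\Bigr)''-6\Bigl(\frac{\kappa_{\phi\phi\phi}}{K^2}\Bigr)',\qquad
A_2=6\Bigl(\frac{\kappa_{\phi\phi\phi}}{K^2}\Bigr)'-\frac{3\kappa_{\phi\phi\phi\phi}}{K^2}-3A_3,\qquad
A_3=\frac{5\kappa_{\phi\phi\phi}^2}{4K^3}.
\]
There is a direct reason why $A_1$ is a derivative. The approximating distribution in
\eqref{cdf} has mean $q+A_1/(12n)$. On the other hand, whenever \eqref{score} applies to
$T=\widehat\phi-\phi$, it says that $E(S)-1$ is the derivative of the bias of
$\widehat\phi$.

\begin{ex}(Exponential distribution with mean $\phi$)\end{ex}
Here $1/K=\phi^2$, $\kappa_{\phi\phi\phi}/K^2=4\phi$ and
$\kappa_{\phi\phi\phi\phi}/K^2=-18$. Thus $(A_1,A_2,A_3)=(0,18,20)$, as found by
\cite{Vargas2012}. The value $A_1=0$ reflects the unbiasedness of the sample mean.

\section{Models with orthogonal parameters}\label{orth}

In the following models the distribution of $S$ is known exactly. They serve as checks
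and are not used in the proof.

\begin{ex}(Normal mean vector)\end{ex}
Test $\bm{\phi}=\bm{0}$ in the model $N_q(\bm{\phi},\beta\bm{I})$. Then $S/(nq)$ is a
beta variable with parameters $q/2$ and $(n-1)q/2$. Expanding its density gives
\[
\Pr(S\le x)=G_q(x)-\frac{q+2}{4n}\{G_q(x)-2G_{q+2}(x)+G_{q+4}(x)\}+o(n^{-1}).
\]
Hence $A_1=A_3=0$ and $A_2=-6(q+2)$, in agreement with Theorem~\ref{thm}. In this model
$\bal^\top\bA\bmu=8$, $\bmu^\top\bA\bmu=2q$ and
$\kappa_{jrs}\kappa_{klu}m^{jk}m^{rl}a^{su}=2$. Without (ii) one would get $A_1=24$, and
without (iv) one would get $A_2=-18q$.

\begin{ex}(Normal variance)\end{ex}
Test $\phi=1$ in the model $N_k(\bm{\beta},\phi\bm{I})$. Then
$S=nk(\widehat\phi-1)^2/2$ with $nk\widehat\phi\sim\chi^2_{(n-1)k}$, so that
$E(S)=1+(k-2)/(2n)$. This matches the value $A_1=6k-12$ given by Theorem~\ref{thm}. Here
$\bal^\top\bM\bal=2k$ and $\kappa_{jrs}\kappa_{klu}m^{jk}a^{rl}a^{su}=2$, so without (i)
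one would get $A_1=18k-24$.

\begin{ex}(A reparametrised normal mean)\end{ex}
Test $\phi=0$ for a bivariate normal distribution with mean $(\phi,\beta+\beta\phi^2)$
and identity covariance matrix. Then $S=n\widehat\phi^{\,2}$ is exactly $\chi^2_1$. At
$\beta=0$ all the $\kappa_{jrs}$ vanish, $\kappa_{\phi\phi\beta,\beta}=2$ and
$\kappa_{\phi\phi\beta\beta}=-4$. Corollary~\ref{explicit} gives $A_1=-12+12+48-48=0$.
Without (iii) one would get $A_1=24$.

\section{Discussion}\label{disc}

The proof is short because the exact identity lowers the order of the calculation. It
expresses the $n^{-1}$ term for $S$ through $n^{-1/2}$ terms of odd moments, and it
expresses those through the normal limit. Mixed cumulants such as $\kappa_{j,u,rs}$ are
never manipulated; they enter only through \eqref{bartlett}. Moreover, all
differentiation of expectations takes place in a finite sample space, so the conditions
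on the original model involve expectations under the true parameter only.

The Bartlett-type correction of \cite{Vargas2012} is derived from the form of
\eqref{cdf} by the method of \cite{CordeiroFerrari1991}. It should be used with the
coefficients given above.

\appendix

\section*{Appendix 1}
\subsection*{Proof of Theorem \ref{thm}}

Let $\xi$ be an indeterminate, $v=(1-2\xi)^{-1}$ and $d=v-1=2\xi v$. Formulae containing
$\e^{\xi S}$ are read coefficient by coefficient in $\xi$, so they are statements about
moments.

Call a model \emph{finite} if its sample space is finite and its probability vector
$\bm{f}_{\bt}$ is positive and infinitely differentiable near $\bt_0$. Let $\hf$ be the
vector of relative frequencies. In such a model we let the true value $\bt$ vary near
$\bt_0$ and always test the true value of $\bt_1$, so that $\tbt$ and $S$ depend on
$\bt_1$. We take $\hbt$ and $\tbt$ to be the local maximisers given by the implicit
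function theorem. They are smooth in $\hf$ and $(\hf,\bt_1)$, respectively, and equal
$\bt$ when $\hf=\bm{f}_{\bt}$. Expectations are restricted to the event that $\hf$ lies in
a small fixed neighbourhood of $\bm{f}_{\bt_0}$, whose complement has exponentially small
probability. They are finite sums over a set that does not depend on $\bt$, so
\eqref{score} holds exactly.

\begin{lemma}\label{reduction}
There are a polynomial $C(v)=\sum_iC_iv^i$ with $C(1)=0$, and a finite model in which
$\bZ$ has the same moments up to order four as in the given model, such that at $\bt_0$
\begin{align}
\Pr(S\le x)&=G_q(x)+n^{-1}\textstyle\sum_iC_iG_{q+2i}(x)+o(n^{-1})
&&\text{in the given model,}\label{red1}\\
E(\e^{\xi S})&=v^{q/2}\{1+n^{-1}C(v)\}+o(n^{-1})
&&\text{in the finite model.}\label{red2}
\end{align}
The first expansion is uniform in $x$.
\end{lemma}
\begin{proof}
See Appendix~2.
\end{proof}

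The two models have the same $A$'s, and $\sum_iR_iv^i=A_1d+A_2d^2+A_3d^3$. It is
therefore enough to show, in the finite model, that
\begin{equation}\label{goal}
24C'(v)=A_1+2A_2d+3A_3d^2 .
\end{equation}

Each variable below is built from powers of $n^{1/2}$ and smooth functions of
$(\hf,\bt)$. Apply Taylor's formula in $\bm{X}=n^{1/2}(\hf-\bm{f}_{\bt})$, whose moments
are polynomials in $n^{-1/2}$ and $\bm{f}_{\bt}$. This expands the expectation of the
variable in powers of $n^{-1/2}$, with coefficients smooth in $\bt$. The expansion may be
differentiated term by term in $\bt$: the remainder can be taken of arbitrarily high
order, and by \eqref{score} differentiating its expectation costs at most a factor
$O(n)$.

\medskip
\noindent\textbf{Step 1. An exact identity.}
For a positive definite matrix $\bJ$, form $\bA_{\bJ}$ from $\bJ$ as $\bA$ is formed from
$\bK$, and put $\bm{\Pi}_{\bJ}=\bm{I}-\bA_{\bJ}\bJ$. For any $\bm{h}$, the vector
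$\bm{\Pi}_{\bJ}\bm{h}$ is characterised by $(\bm{\Pi}_{\bJ}\bm{h})_1=\bm{h}_1$ and
$(\bJ\bm{\Pi}_{\bJ}\bm{h})_2=\bm{0}$. The rule for differentiating an inverse gives
\begin{equation}\label{diff}
\dd\bA_{\bJ}=-\bA_{\bJ}(\dd\bJ)\bA_{\bJ},\qquad
\dd\bm{\Pi}_{\bJ}=-\bA_{\bJ}(\dd\bJ)\bm{\Pi}_{\bJ}.
\end{equation}
From now on $\bJ(\bt)=-((U_{jr}))$ is the observed information. Define
\[
\bm{h}=\begin{bmatrix}\bt_1-\hbt_1\\ \bm{0}\end{bmatrix},\qquad
\bm{\eta}=\bt-\tbt,\qquad
\bar{\bJ}=\int_0^1\bJ(\tbt+t\bm{\eta})\,\dd t,\qquad
\bV=\bm{\Pi}_{\bar{\bJ}}\bm{h}.
\]
We have $\bU(\bt)=\bU(\tbt)-\bar{\bJ}\bm{\eta}$. Also $\bm{\eta}^\top\bar{\bJ}\bV=0$,
because $\bm{\eta}_1=\bm{0}$. Since $\bU_2(\tbt)=\bm{0}$, it follows that
\begin{equation}\label{key}
n\bU(\bt)^\top\bV=n\bU(\tbt)^\top\bm{h}=-S .
\end{equation}

Put $\bm{y}=n^{1/2}\bm{\Pi}_{\bJ(\hbt)}\bm{h}$. By a \emph{form} we mean a homogeneous
polynomial in $\bm{y}$ whose coefficients are smooth functions of $\hf$ alone. The
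operator $\partial_V=V^jD_j$ satisfies $\partial_V\bm{h}=\bm{h}$, so $\partial_VP=iP$ for
a form $P$ of degree $i$. Write $\langle T\rangle=E_{\bt}(T\e^{\xi S})$. By \eqref{score}
and \eqref{key},
\[
\dv\langle P\bV\rangle=\langle P\,(-S+\dv\bV+i+\xi\,\partial_VS)\rangle .
\]
Now $\langle PS\rangle=\partial_\xi\langle P\rangle$ and
$(1-2\xi)\partial_\xi=2v\partial_v$. Hence
\begin{equation}\label{identity}
(2v\partial_v-q-i)\langle P\rangle=\langle P\,\Gamma\rangle-\dv\langle P\bV\rangle,
\qquad \Gamma=(\dv\bV-q)+\xi(\partial_VS-2S).
\end{equation}

\medskip
\noindent\textbf{Step 2. Expansion of $\bV$ and $\Gamma$.}
Let $\bm{c}(t)$ be the restricted maximiser with first block $\hbt_1+t\bm{h}_1$, so that
$\bm{c}(0)=\hbt$ and $\bm{c}(1)=\tbt$. Let $g(t)=\ell(\bm{c}(t))$. Differentiating
$\bU_2(\bm{c}(t))=\bm{0}$ and using \eqref{diff}, we find along this curve
\[
\dot{\bm{c}}=\bm{\Pi}_{\bJ}\bm{h},\qquad
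\ddot c^{\,j}=a_{\bJ}^{jk}U_{krs}\dot c^{\,r}\dot c^{\,s},
\]
\[
g'=\bU^\top\bm{h},\qquad g''=-\dot{\bm{c}}^\top\bJ\dot{\bm{c}},\qquad
g'''=U_{jrs}\dot c^{\,j}\dot c^{\,r}\dot c^{\,s}.
\]
The last two formulae use $(\bJ\dot{\bm{c}})_2=\bm{0}$ and $\ddot{\bm{c}}_1=\bm{0}$.
Replacing $\bm{h}$ by $t\bm{h}$ turns $S$ into $-ntg'(t)$, and $g'(0)=0$. Therefore
\[
\partial_VS-2S=n\{g'(1)-g''(1)\}
=-n\{\tfrac12g'''(0)+\tfrac13g''''(0)+O(|\bm{h}|^5)\}.
\]

For $r>q$, neither $\bm{h}$ nor $\tbt$ depends on $\theta_r$. Thus
$D_r\bV=-\bA_{\bar{\bJ}}(D_r\bar{\bJ})\bV$, and $D_r\bar{\bJ}=\frac12(D_r\bJ)(\tbt)$ when
$\bm{\eta}=\bm{0}$. At $\bm{\eta}=\bm{0}$ we consequently have
\[
\bV=\dot{\bm{c}}(1),\qquad \dv\bV-q=b(1),\qquad\text{where}\quad
b(t)=\tfrac12a_{\bJ}^{rs}U_{jrs}\dot c^{\,j}.
\]
Both $\bV$ and $\dv\bV-q$ vanish when $\bm{h}=\bm{0}$. Up to third-order terms in
$(\bm{h},\bm{\eta})$, allowing $\bm{\eta}\ne\bm{0}$ thus adds only terms bilinear in
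$\bm{h}$ and $\bm{\eta}$. Let $\simeq$ denote equality apart from these bilinear terms
and from terms of order $n^{-3/2}$. Taylor's formula at $t=0$ gives
\begin{equation}\label{VG}
\bV\simeq n^{-1/2}\bm{y}+n^{-1}\bA\bm{w},\qquad
\Gamma\simeq n^{-1/2}\bigl(b_1-\tfrac12\xi g_3\bigr)+n^{-1}\bigl(b_2-\tfrac13\xi g_4\bigr).
\end{equation}
Here $w_j=U_{jrs}y^ry^s$, and $b_1,b_2,g_3,g_4$ are the rescaled values of
$b,b',g''',g''''$ at $t=0$:
\begin{align*}
b_1&=\tfrac12\bal^\top\bm{y},&
b_2&=\tfrac12\bigl(\bal^\top\bA\bm{w}+U_{jrsu}y^jy^ra^{su}+U_{jrs}U_{klu}y^jy^ka^{rl}a^{su}\bigr),\\
g_3&=\bm{w}^\top\bm{y},&
g_4&=U_{jrsu}y^jy^ry^sy^u+3\bm{w}^\top\bA\bm{w}.
\end{align*}
In these forms the $U$'s are evaluated at $\hbt$, and $\bA$ and $\bal$ are computed from
them in place of the $\kappa$'s.

\medskip
\noindent\textbf{Step 3. Two applications of the identity.}
To first order, $\bm{y}=-n^{1/2}\bM\bU(\bt)$, $\bm{\eta}=-\bA\bU(\bt)$ and
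$S=\bm{y}^\top\bK\bm{y}$. As $\bM\bK\bM=\bM$ and $\bM\bK\bA=\bm{0}$, the vectors $\bm{y}$
and $n^{1/2}\bm{\eta}$ have independent centred normal limits, and the first has
covariance matrix $\bM$, of rank $q$. The bilinear terms omitted from \eqref{VG}
therefore contribute $o(n^{-1})$ to $\langle\bV\rangle$ and $\langle\Gamma\rangle$.

Let $\EG$ denote expectation for $\bm{y}\sim N(\bm{0},\bM)$, with the coefficients of
forms replaced by their limits, so that $U$'s become $\kappa$'s. Rescaling the normal
density shows that
\begin{equation}\label{even}
\lim\langle P\rangle=v^{(q+i)/2}\,\EG(P)\qquad\text{for a form $P$ of degree $i$.}
\end{equation}

First let $i$ be odd. The limit \eqref{even} is then zero, so
$F=\lim n^{1/2}\langle P\rangle$ exists. By \eqref{identity}--\eqref{even},
\begin{equation}\label{ode}
(2v\partial_v-q-i)F=v^{(q+i+1)/2}\{\EG(P\sigma)-\dv\EG(P\bm{y})\},\qquad
\sigma=b_1-\tfrac14(v-1)g_3 .
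\end{equation}
Parity fixes the constant of integration. To see this, expand
$P=P_0+n^{-1/2}P_1+\cdots$ and $S=S_0+n^{-1/2}S_1+\cdots$ in polynomials in $\bm{X}$. Up
to $O(n^{-1})$, the moments of $\bm{X}$ are those of its normal limit weighted by
$1+n^{-1/2}p_1$ for some polynomial $p_1$; see (E1) in Appendix~2. So $F$ is the normal
expectation of $(P_1+\xi P_0S_1+P_0p_1)\e^{\xi S_0}$. Since $S_0$ is a sum of squares of
$q$ independent standard normal coordinates and $\xi=(1-v^{-1})/2$, it follows that $F$
is a finite linear combination of powers $v^{q/2+\tau}$ with integer $\tau$.

The operator in \eqref{ode} multiplies $v^{q/2+\tau}$ by $2\tau-i$, which is odd and
hence nonzero. For the two powers on the right of \eqref{ode}, the multipliers are $1$
and $3$. Dividing by them, we obtain
\begin{equation}\label{odd}
\lim n^{1/2}\langle P\rangle=v^{(q+i+1)/2}\{\EG(P\rho)-\dv\EG(P\bm{y})\},\qquad
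\rho=b_1+\tfrac1{12}(3-v)g_3 .
\end{equation}

Now take $P=1$ in \eqref{identity} and multiply by $n$. By \eqref{red2}, the left side
tends to $2v^{q/2+1}C'(v)$. On the right, insert \eqref{VG}. Apply \eqref{odd} to $b_1$,
$g_3$ and $\bm{y}$, and \eqref{even} to $b_2$, $g_4$ and $\bA\bm{w}$. Since $\xi v=d/2$,
the result is
\[
2C'(v)=\EG\bigl(\sigma\rho+b_2-\tfrac16d\,g_4\bigr)
-\dv\EG\{(\sigma+\rho)\bm{y}+\bA\bm{w}\}+D_jD_rm^{jr}.
\]
Substituting $\sigma=b_1-d\,g_3/4$ and $\rho=b_1+(2-d)g_3/12$ and collecting powers of
$d$ gives \eqref{goal} with
\begin{align*}
A_1&=\EG(12b_1^2+2b_1g_3+12b_2)-\dv\EG\{(24b_1+2g_3)\bm{y}+12\bA\bm{w}\}+12D_jD_rm^{jr},\\
A_2&=2\dv\EG(g_3\bm{y})-\EG\bigl(2b_1g_3+g_4+\tfrac14g_3^2\bigr),\qquad\quad
A_3=\tfrac1{12}\EG(g_3^2).
\end{align*}
Finally, pairing the factors $y^j$ in all possible ways yields
\begin{gather*}
\EG(\bm{w})=\bmu,\qquad \EG(b_1\bm{y})=\tfrac12\bM\bal,\qquad \EG(g_3\bm{y})=3\bM\bmu,\\
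\EG(b_1^2)=\tfrac14\bal^\top\bM\bal,\qquad \EG(b_1g_3)=\tfrac32\bal^\top\bM\bmu,\\
\EG(b_2)=\tfrac12\bigl(\bal^\top\bA\bmu+\kappa_{jrsu}m^{jr}a^{su}
+\kappa_{jrs}\kappa_{klu}m^{jk}a^{rl}a^{su}\bigr),\\
\EG(g_4)=3\kappa_{jrsu}m^{jr}m^{su}+3\bmu^\top\bA\bmu+6\kappa_{jrs}\kappa_{klu}m^{jk}m^{rl}a^{su},\\
\EG(g_3^2)=9\bmu^\top\bM\bmu+6\kappa_{jrs}\kappa_{klu}m^{jk}m^{rl}m^{su}.
\end{gather*}
With these values, the $A$'s are those of Theorem~\ref{thm}. \qed

\section*{Appendix 2}
\subsection*{The Reduction to a Finite Model}

We prove Lemma~\ref{reduction} from two standard results. The first is the form of
Carath\'eodory's theorem due to \cite{Richter1957}: the expectation of an integrable
random vector is a convex combination of finitely many of its values.

The second is the Edgeworth expansion for a smooth function of a mean
\citep[Theorem~2 and the remark on vector-valued functions]{BhattacharyaGhosh1978}.
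Let $\bar{\bZ}$ be the mean of $n$ independent copies of a vector $\bZ$ with expectation
$\bm{\zeta}$ and finite fourth moments. Let $\bm{H}$ be smooth near $\bm{\zeta}$, with
$\bm{H}(\bm{\zeta})=\bm{0}$, and suppose that $\bm{W}=n^{1/2}\bm{H}(\bar{\bZ})$ has a
standard normal limit, with density $\varphi$. The formal Edgeworth density of $\bm{W}$
is $\psi_n=\varphi\,(1+n^{-1/2}p_1+n^{-1}p_2)$, of total mass one. The polynomial $p_1$
is odd, $p_2$ is even, and both depend only on $\bm{H}$ and the moments of $\bZ$ up to
order four. It has the following properties.
\begin{itemize}
\item[(E1)] If $\bZ$ is bounded, each moment of $\bm{W}$, restricted to $\bar{\bZ}$ near
$\bm{\zeta}$, equals that of $\psi_n$ up to $o(n^{-1})$. This is the delta-method
construction of $\psi_n$ and needs no Cram\'er condition.
\item[(E2)] If $\bZ$ satisfies Cram\'er's condition, then
$\Pr(|\bm{W}|\le t)=\int_{|\bm{u}|\le t}\psi_n(\bm{u})\,\dd\bm{u}+o(n^{-1})$, uniformly
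in $t$.
\end{itemize}
We apply this to the vector $\bZ$ of Section~\ref{main}, in coordinates on its affine
hull.

\medskip
\noindent\textbf{Step 1. $S$ as a squared length.}
Let $\bJ_*$ be the average of $\bJ$ over the segment from $\tbt$ to $\hbt$. Then
$\bU(\tbt)=\bJ_*(\hbt-\tbt)$. When $\bJ_*$ is positive definite, it follows that
\[
S=n\bigl|\{(\bJ_*^{-1})_{11}\}^{1/2}\,\bU_1(\tbt)\bigr|^2 .
\]
Let $\bm{H}(\bar{\bZ})$ be the vector between the bars when $\ell$ is replaced by its
quartic Taylor polynomial at $\bt_0$, whose derivatives there are the entries of
$\bar{\bZ}$. By the implicit function theorem, $\bm{H}$ is smooth near $\bm{\zeta}$ and
vanishes at $\bm{\zeta}$. The limiting covariance matrix of $n^{1/2}\bU_1(\tbt)$ is
$\{(\bK^{-1})_{11}\}^{-1}$, so $\bm{W}$ has a standard normal limit in $\mathbb{R}^q$.

Suppose that $\delta=|\bar{\bZ}-\bm{\zeta}|$ is small and that the sample mean $\bar B$
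is at most $E(B)+1$. On a small fixed ball about $\bt_0$, both $\ell$ and its Taylor
polynomial then have uniformly negative definite Hessians, and their gradient at $\bt_0$
is $O(\delta)$. Each has exactly one unrestricted and one restricted stationary point in
the ball, within $O(\delta)$ of $\bt_0$. At that distance, by (C1), their gradients differ
by $O(\delta^{3+\gamma})$ and their Hessians by $O(\delta^{2+\gamma})$. Corresponding
stationary points therefore differ by $O(\delta^{3+\gamma})$. If $\hbt$ and $\tbt$ lie in
the ball, we conclude that
\begin{equation}\label{root}
S^{1/2}=|\bm{W}|+O(n^{1/2}\delta^{3+\gamma}).
\end{equation}

\medskip
\noindent\textbf{Step 2. The distribution function.}
Outside an event of probability $o(n^{-1})$, we have $\delta\le n^{-1/2}\log n$,
$\bar B\le E(B)+1$, and both estimators in the ball. The first claim follows from (E2)
for the affine map that standardises $\bZ$. The second follows from Chebyshev's
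inequality and the uniform integrability of $n\{\bar B-E(B)\}^2$. The third is (C4). If
the estimators are the unique solutions of their likelihood equations, they are the
stationary points of Step~1, and (C4) follows from the first two claims.

The error in \eqref{root} is thus uniformly $o(n^{-1})$ outside that event. In polar
coordinates, an odd monomial times $\varphi$ integrates to zero over $|\bm{u}|^2\le x$,
and a monomial of degree $2i$ gives a multiple of $G_{q+2i}(x)$. Hence
\begin{equation}\label{polar}
\int_{|\bm{u}|^2\le x}\psi_n(\bm{u})\,\dd\bm{u}=G_q(x)+n^{-1}\sum_iC_iG_{q+2i}(x),
\end{equation}
where the sum is finite and $\sum_iC_i=0$. The right side is Lipschitz in $x^{1/2}$,
uniformly in $n$. So (E2) and \eqref{root} give \eqref{red1}.

\medskip
\noindent\textbf{Step 3. The finite model.}
Apply Richter's theorem to the monomials of degree at most four in $\bZ$. It gives
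finitely many points $x$, with weights $\omega_x>0$, that reproduce the moments of $\bZ$
up to order four. On these points define
\[
f^*(x;\bt)=\omega_x\,Q_x(\bt),
\]
where $Q_x$ is the quartic Taylor polynomial of $f(x;\bt)/f(x;\bt_0)$ at $\bt_0$. The
nonconstant coefficients of $Q_x$ are multiples of the ratios $Df/f$ in (C2). These
ratios are polynomials of degree at most four in $\bZ(x)$, so their $\omega$-averages
vanish. Thus $f^*$ sums to one and is positive near $\bt_0$, and it defines a finite
model.

The derivatives of $\log f^*(x;\cdot)$ of orders one to four at $\bt_0$ are again
$\bZ(x)$. The two models therefore share the moments of $\bZ$ up to order four, the
function $\bm{H}$ and the density $\psi_n$. In the finite model, \eqref{root} holds with
$\gamma=1$ and every moment of $n^{1/2}\delta$ is bounded. Hence the moments of $S$ and
$|\bm{W}|^2$ differ by $O(n^{-3/2})$. By (E1), they agree up to $o(n^{-1})$ with the
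moments of \eqref{polar}. Since $G_{q+2i}$ has moment generating function $v^{q/2+i}$,
this is \eqref{red2}. \qed

\end{document}
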